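# Tracy–Widom law and the Akaike-type information criterion for the number of factors in SEM for jump-diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factor model with too many factors is not identifiable, so neither Wilks' theorem nor the usual derivation of Akaike's criterion applies to it. We study such models when the number $p$ of observed processes grows with the sample size $n$ and every process has its own unknown unique variance. We prove that the global maximizer of the quasi-likelihood is a proper solution with probability tending to one, and that the likelihood ratios of the superfluous factors have a joint Tracy–Widom limit. It follows that the Akaike-type criterion selects the true number of factors consistently if and only if $p/n^{3/7}\to\infty$. Below this scale it overfits with limiting probability about $0.168$. The results hold for high-frequency data with unknown drifts and jumps when $p=o(n^\rho)$, where $\rho<1/2$ is the exponent of the jump threshold. They hold for classical Gaussian factor analysis whenever $\limsup p/n<1$.

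## 1. Introduction

This paper concerns the choice of the number of latent factors in structural equation modeling (SEM) for jump-diffusion processes. We begin with the true model. The $p$-dimensional observable process follows the measurement equation
$$X_t=\Lambda_0\xi_t+\delta_t ,$$
where $\Lambda_0\in\mathbb R^{p\times k_0}$ is a loading matrix, and $\xi$ and $\delta$ are latent processes of dimensions $k_0\ge0$ and $p$. The coordinates of $Y=(\xi^\top,\delta^\top)^\top$ have non-random initial values and satisfy
$$dY^{(l)}_t=a_l(Y^{(l)}_{t-})\,dt+s_l\,dw^{(l)}_t+\int_{\mathbb R\setminus\{0\}}c_l(Y^{(l)}_{t-},z)\,\mathfrak p_l(dt,dz),\qquad l=1,\dots,k_0+p .$$
The Wiener processes $w^{(l)}$ and the Poisson random measures $\mathfrak p_l$ are mutually independent, and $\mathfrak p_l$ has compensator $f_l(z)\,dz\,dt$. The functions $a_l$, $c_l$ and $f_l$ are unknown. We normalize $s_l=1$ for $l\le k_0$, and let $\Psi_0$ be the diagonal matrix with entries $\psi_{0,j}=s_{k_0+j}^2$. The volatility matrix of $X$ is then
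$$\Sigma_0=\Lambda_0\Lambda_0^\top+\Psi_0 .$$
The process is observed at the times $ih_n$, $i=0,\dots,n$, with $T=nh_n$ fixed. The true model depends on $n$, with $k_0$ fixed and $p=p_n\to\infty$.

We now describe the candidates. Fix $K>k_0$. For $k=0,\dots,K$, Model $k$ is the set of volatility matrices
$$\mathcal F_k=\{\Sigma=\Psi+L>0:\ \Psi\ge0\text{ is diagonal},\ L\ge0,\ \operatorname{rank}L\le k\}.$$
It has $q_k=p(k+1)-k(k-1)/2$ free parameters. No lower bound is imposed on the unique variances. A fit in which one of them vanishes is called an improper solution, or a Heywood case.

Kusano and Uchida [13] introduced a threshold quasi-likelihood for SEM with jumps. In [14] they derived from it an Akaike-type criterion, QAIC, and proved its asymptotic unbiasedness for identifiable models of fixed dimension. Their simulations show that QAIC discards a model with too few factors but continues to select a model with one redundant loading. In [15] they obtained consistency with a Bayesian criterion. A candidate with too many factors violates the identifiability condition of [14]. Yet the number of factors is among the first things to be chosen in SEM, and Akaike [1] regarded this choice as a principal application of his criterion.

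The problem is not settled even for independent Gaussian observations. For fixed $p$, the likelihood ratio of Model $k_0+1$ against Model $k_0$ is not asymptotically chi-squared; see Hayashi et al. [9] and Drton [6]. Nguyen and Hirose [18] proved the consistency of BIC for fixed $p$. For growing $p$, Bai and Li [2] studied the maximum likelihood estimator with the correct number of factors and unique variances bounded away from zero. He et al. [10] studied the test against the saturated model, and Onatski [19] constructed a Tracy–Widom test that does not use the likelihood.

Much more is known when all unique variances are assumed equal, because the maximized likelihood is then an explicit function of the sample eigenvalues. For that model, Nadler [17] evaluated the overfitting probability of AIC by the Tracy–Widom law, and Bai et al. [3] proved the consistency of AIC for sufficiently strong factors when $p/n$ has a positive limit. See also Drton et al. [7]. Our passage from an eigenvalue limit to selection probabilities follows the idea of [17].

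With free unique variances there is no explicit formula for the maximum. The likelihood is not concave, and an improper solution can raise it by an amount of the same order as the best proper solution does. A local expansion therefore cannot identify the maximum. In this paper we locate the global maximum and compute the likelihood ratios up to $O_p(p^{1/4}\log p)$, whereas their fluctuations have order $p^{1/3}$. This gives their joint limit law and the limiting selection probabilities of QAIC. To our knowledge, neither was previously known for maximum likelihood factor analysis with growing $p$.

Section 2 contains the notation and assumptions, and Section 3 the main results. Examples are discussed in Section 4. The proofs are given in Section 5, except for the removal of drifts and jumps, which is in the Appendix.

## 2. Notation and Assumptions

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $\|\cdot\|$ for the operator norm, and $\|v\|_4$, $\|v\|_\infty$ for the $\ell^4$ and maximum norms of a vector. The identity matrix is $\mathbb I$, and $\operatorname{Diag}M$ is the diagonal part of $M$. The eigenvalues of a symmetric matrix are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$. For $\Psi>0$ we put $\lambda_i(M,\Psi)=\lambda_i(\Psi^{-1/2}M\Psi^{-1/2})$. Let
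$$\varphi(x)=x-1-\log x .$$

Let $\zeta_1>\zeta_2>\cdots$ be the points of the $\mathrm{Airy}_1$ point process, the edge limit of the Gaussian orthogonal ensemble. Each has a continuous law. The distribution function of $\zeta_1$ is the Tracy–Widom function $F_1$.

The constants in the following assumptions do not depend on $n$, $j$ or $l$.

**[A1]** We have $|Y_0^{(l)}|+|a_l(0)|\le C$, $|a_l(x)-a_l(y)|\le C|x-y|$, and
$$|c_l(0,z)|\le C(1+|z|)^C,\qquad |c_l(x,z)-c_l(y,z)|\le C(1+|z|)^C|x-y| .$$

**[A2]** We have $f_l\le C$, $\int(1+|z|)^mf_l(z)\,dz\le C_m$ for every $m\ge0$, and $|c_l(x,z)|\ge C^{-1}\min(|z|,1)$.

**[A3]** The entries of $\Lambda_0$ are bounded by $C$ in modulus, each column has an entry of modulus at least $C^{-1}$, and $C^{-1}\le\psi_{0,j}\le C$.

**[B1]** We have $\Lambda_0^\top\Psi_0^{-1}\Lambda_0\ge C^{-1}p^{1/4}\,\mathbb I$. The diagonal entries of the orthogonal projection onto the column space of $\Psi_0^{-1/2}\Lambda_0$ are at most $Cp^{-1/2}$.

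**[B2]** We have $p\to\infty$, the exponent $\rho\in(0,1/2)$ is fixed, and one of the following holds.

1. $p=o(n^\rho)$.
2. All $a_l$ and $f_l$ vanish, and $\limsup p/n<1$.

**Remark 1.** [A1] and [A2] are uniform versions of conditions used in [14]. [B1] is void if $k_0=0$. It is much weaker than the usual pervasiveness condition, under which the two orders are $p$ and $1/p$. The second case of [B2] is classical factor analysis with $n$ independent Gaussian vectors.

## 3. Main results

Fix $D_0>0$. An increment $\Delta_i^nX=X_{ih_n}-X_{(i-1)h_n}$ is retained if $\|\Delta_i^nX\|_\infty\le D_0h_n^\rho$. Let $N_n$ be the number of retained increments, and set
$$S_n=\frac1{N_nh_n}\sum_{i\text{ retained}}(\Delta_i^nX)(\Delta_i^nX)^\top,\qquad \mathbf H_n(\Sigma)=-\frac{N_n}2\bigl\{\operatorname{tr}(\Sigma^{-1}S_n)+\log\det\Sigma\bigr\}.$$
This is the quasi-log-likelihood of [13, 14], with the maximum norm in the threshold because $p$ grows.

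With probability tending to one, $S_n>0$. Then $\mathbf H_n$ attains its maximum on $\mathcal F_k$, since $\mathcal F_k$ is closed in the positive definite cone. Let $\hat\Sigma_k=\hat\Psi_k+\hat L_k$ be any measurable choice of a global maximizer and of its representation. Define the likelihood ratios
$$\mathbf T_{k,n}=2\{\mathbf H_n(\hat\Sigma_k)-\mathbf H_n(\hat\Sigma_{k-1})\}.$$
With $\gamma_n=p/N_n$, put
$$\mu_n=N_n\bigl\{\gamma_n+2\sqrt{\gamma_n}-2\log(1+\sqrt{\gamma_n})\bigr\},\qquad \sigma_n=\frac{2+\sqrt{\gamma_n}}{(1+\sqrt{\gamma_n})^{2/3}}\,p^{1/3}.$$

**Theorem 1.** Assume [A1]–[A3], [B1] and [B2]. Then the following hold as $n\to\infty$.

(a) For $k_0\le k\le K$, we have $\|\Psi_0^{-1}\hat\Psi_k-\mathbb I\|\overset{p}{\to}0$. In particular, the probability of an improper solution tends to zero.

(b) We have
$$\Bigl(\frac{\mathbf T_{k_0+i,n}-\mu_n}{\sigma_n}\Bigr)_{i=1,\dots,K-k_0}\overset{d}{\longrightarrow}(\zeta_1,\dots,\zeta_{K-k_0}).$$

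(c) If $k_0\ge1$, then $\mathbf T_{k_0,n}/p\overset{p}{\to}\infty$.

The centering and scaling involve no unknown parameter. Hence the test of Model $k$ that rejects when $\mathbf T_{k+1,n}>\mu_n+\sigma_nF_1^{-1}(1-\alpha)$ has asymptotic level $\alpha$ if $k=k_0$.

We turn to the criterion of [14],
$$\mathbf{QAIC}_n(k)=-2\mathbf H_n(\hat\Sigma_k)+2q_k .$$
Let $\hat k_n$ be its smallest minimizer over $\{0,\dots,K\}$.

**Theorem 2.** Assume [A1]–[A3], [B1] and [B2]. If $p^{7/6}/(3\sqrt n)\to a\in[0,\infty]$, then
$$\hat k_n-k_0\overset{d}{\longrightarrow}\#\{i\le K-k_0:\ \zeta_i>a\},\qquad \mathbf P(\hat k_n=k_0)\longrightarrow F_1(a).$$
Moreover, whether or not this limit exists,
$$\mathbf P(\hat k_n=k_0)\to1\quad\Longleftrightarrow\quad p/n^{3/7}\to\infty .$$

If $\rho\in(3/7,1/2)$, both sides of this transition lie within the first case of [B2], where drifts and jumps are present.

Akaike's penalty is meant to equal the gain in fit plus the loss in prediction. The next result evaluates this sum. Let $\mathrm{KL}(\Sigma_0,\Sigma)$ be the Kullback–Leibler divergence of $N_p(0,\Sigma_0)$ with respect to $N_p(0,\Sigma)$.

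**Proposition 1.** Under the assumptions of Theorem 1, suppose that $p/n\to0$. Then, for $k_0\le k\le K$,
$$\mathbf H_n(\hat\Sigma_k)-\mathbf H_n(\Sigma_0)+N_n\mathrm{KL}(\Sigma_0,\hat\Sigma_k)=q_k+(k-k_0)p+o_p(p).$$

Thus each superfluous factor counts for twice its number of parameters.

**Remark 2.** The results do not cover $p\ge n$, a growing number of candidates, or factors near the detection threshold.

## 4. Examples

### 4.1. True model

Divide the observed processes into $k_0$ groups, each of size at least $\sqrt p$. Let each group load on one factor, with loadings whose moduli lie in $[C^{-1},C]$. Take the latent coordinates to be Ornstein–Uhlenbeck processes with Gaussian compound Poisson jumps, as in the simulations of [14], with parameters from a fixed finite list. Then [A1]–[A3] and [B1] hold.

Theorem 2 and the tabulated quantiles of $F_1$ give the following values. They are limits, not simulation results.

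| $\lim p/n^{3/7}$ | $0$ | $1.29$ | $2.52$ | $4.69$ | $\infty$ |
|---|---|---|---|---|---|
| $\lim\mathbf P(\hat k_n>k_0)$ | $0.168$ | $0.10$ | $0.05$ | $0.01$ | $0$ |

### 4.2. Other penalties and the chi-squared test

Suppose that $p/n\to\gamma\in[0,1)$. By Theorem 1, $\mathbf T_{k,n}/p\overset{p}{\to}\kappa(\gamma)$ for $k>k_0$, where
$$\kappa(\gamma)=1+2\varphi(1+\sqrt\gamma)/\gamma,\qquad\kappa(0)=2 .$$
The criterion with penalty $\kappa q_k$ is therefore consistent if $\kappa>\kappa(\gamma)$. If $\kappa<\kappa(\gamma)$, it selects the largest model with probability tending to one. When $p=o(n)$, Akaike's constant $2$ is exactly the critical value.

Since $\kappa(\gamma)>1$, the customary test that refers $\mathbf T_{k_0+1,n}$ to $\chi^2_{p-k_0}$ rejects the true model with probability tending to one.

### 4.3. An improper solution

Let $k_0=0$, and use the first observed process itself as the factor. Relative to Model 0, this fit increases $2\mathbf H_n$ by
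$$-N_n\sum_{j\ge2}\log(1-r_{1j}^2)=p+o_p(p),$$
where the $r_{1j}$ are the correlations of $S_n$. This is asymptotically at least half of the optimal gain $\kappa(\gamma)p$. Improper solutions therefore have to be excluded by a comparison of exact constants, which is done in Lemma 6.

## 5. Proofs

**Lemma 1.** Assume [A1]–[A3] and [B2]. There is a random integer $N_n^\circ$ with $N_n^\circ/n\overset{p}{\to}1$ and the following property. Given $N_n^\circ$, let $S_n^\circ$ be the sample second-moment matrix of $N_n^\circ$ independent $N_p(0,\Sigma_0)$ vectors. Then the total variation distance between the laws of $(N_n,S_n)$ and $(N^\circ_n,S^\circ_n)$ tends to zero.

*Proof.* See the Appendix. ∎

All statements in Section 3 concern functions of $(N_n,S_n)$. After conditioning on $N_n^\circ$, it suffices to prove them for Gaussian samples of non-random size. We denote this size by $n$ again, and put
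$$\gamma=p/n,\qquad\lambda_+=(1+\sqrt\gamma)^2 .$$
Thus $p\to\infty$ and $\limsup\gamma<1$. In this section, $x\lesssim y$ means $x=O_p(y)$, and $O$ and $o$ are understood in probability. For matrices, $O$ and $o$ refer to the Frobenius norm.

The models are invariant under rescaling of the coordinates, so we may assume $\Psi_0=\mathbb I$. After a rotation of the factors, $\Lambda_0=V\Theta^{1/2}$, where $V^\top V=\mathbb I$ and $\Theta$ is diagonal with smallest entry $\theta\ge C^{-1}p^{1/4}$. Put $\Pi=VV^\top$ and $Q=\mathbb I-\Pi$. If $k_0=0$, terms involving $V$ are absent and $\theta=\infty$.

We write the sample matrix as
$$S=\mathbf X^\top\mathbf X,\qquad \mathbf X=F\Lambda_0^\top+E,$$
where $F\in\mathbb R^{n\times k_0}$ and $E\in\mathbb R^{n\times p}$ have independent $N(0,1/n)$ entries. Set
$$W=E^\top E,\qquad D=\operatorname{Diag}W,$$
and note that $QSQ=QWQ$.

For a $p\times p$ matrix $M$, let $\tilde M=\Sigma_0^{-1/2}M\Sigma_0^{-1/2}$. The matrix $\tilde{\mathbf X}=\mathbf X\Sigma_0^{-1/2}$ has independent $N(0,1/n)$ entries. Put $Z=\tilde S-\mathbb I$, $G=\operatorname{Diag}Z$ and
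$$g(\Sigma)=\frac2n\{\mathbf H_n(\Sigma)-\mathbf H_n(\Sigma_0)\}=-\log\det\tilde\Sigma-\operatorname{tr}\{(\tilde\Sigma^{-1}-\mathbb I)\tilde S\}.$$

**Lemma 2 (known results).**

(a) (See [5].) Let $\mathcal U$ and $\mathcal V$ be subsets of the unit spheres of $\mathbb R^n$ and $\mathbb R^p$. Put $w(\mathcal U)=\mathbf E\sup_{u\in\mathcal U}\langle z,u\rangle$ with $z$ standard normal. Then $\sup_{u\in\mathcal U,v\in\mathcal V}u^\top Ev$ has mean at most $n^{-1/2}\{w(\mathcal U)+w(\mathcal V)\}$, and exceeds its mean by $t$ with probability at most $e^{-nt^2/2}$. All singular values of $E$ are within $\sqrt\gamma+t$ of $1$ with probability at least $1-2e^{-nt^2/2}$.

(b) (See [11, 21], and [8] for $\gamma\to0$.) For fixed $i$, the variables
$$\frac{\lambda_j(W)-\lambda_+}{\sqrt\gamma\,(1+\sqrt\gamma)^{4/3}p^{-2/3}},\qquad j\le i,$$
converge jointly in law to $(\zeta_1,\dots,\zeta_i)$.

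(c) (See [12].) Fix a diagonal $\Psi>0$, and put $\lambda_i=\lambda_i(S,\Psi)$. The maximizers of $g(\Psi+L)$ over $L\ge0$ of rank at most $k$ are the matrices
$$L=\sum_{i\le k}(\lambda_i-1)_+\Psi^{1/2}a_ia_i^\top\Psi^{1/2},$$
where the $a_i$ are corresponding orthonormal eigenvectors of $\Psi^{-1/2}S\Psi^{-1/2}$. The maximum equals $g(\Psi)+\sum_{i\le k}\varphi(\lambda_i\vee1)$. If $\hat\Psi_k>0$, then $\operatorname{Diag}(S-\hat\Sigma_k)=0$.

By (a) and chi-squared tail bounds, there are constants $\nu\in(0,1)$ and $C$ such that, with probability tending to one,
$$\tilde S\ge\nu\mathbb I,\qquad \|Z\|+\|W-\mathbb I\|+|G|\le C\sqrt\gamma,\qquad \|G\|+\|D-\mathbb I\|\le C\sqrt{\frac{\log p}n}. \tag{5.1}$$
Also $|G|^2=2\gamma+o(\gamma)$.

From [B1] and the identity $M-QMQ=\Pi M+QM\Pi$, we obtain
$$|\operatorname{Diag}(M-QMQ)|\le Cp^{-1/4}\|M\|,\qquad|\Delta-Q\Delta Q|\le Cp^{-1/4}|\Delta| \tag{5.2}$$
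for symmetric $M$ and diagonal $\Delta$.

For $A\subset\{1,\dots,p\}$, let $\mathcal C=\mathcal C_A$ be the span of the columns of $V$ and the coordinate vectors $e_j$, $j\in A$. Let $P_A$ be the orthogonal projection of $\mathbb R^n$ onto $\tilde{\mathbf X}\mathcal C$.

**Lemma 3.** (a) Uniformly over sets $A$ with at most $\log p$ elements and unit vectors $a\in\mathcal C^\perp$, the block $Z_{\mathcal C\mathcal C}$ is $o(\sqrt\gamma)$, and
$$\bigl(|(\mathbb I-P_A)\tilde{\mathbf X}a|-1\bigr)_+^2+|P_A\tilde{\mathbf X}a|^2\le\gamma+o(\gamma). \tag{5.3}$$

(b) With probability tending to one, every unit vector $a\in\mathbb R^p$ satisfies
$$\|a\|_4^2\le C\,\frac{(\lambda_+-a^\top Wa)_+}{\sqrt\gamma}+C\,\frac{\log p}{\sqrt p}. \tag{5.4}$$

*Proof.* (a) There are at most $p^{1+\log p}$ sets $A$. Lemma 2(a) and a union bound give $\|Z_{\mathcal C\mathcal C}\|\lesssim n^{-1/2}\log p$. Hence $|Z_{\mathcal C\mathcal C}|^2\lesssim n^{-1}\log^3p=o(\gamma)$.

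For fixed $A$, the restriction of $\tilde{\mathbf X}$ to $\mathcal C^\perp$ is independent of $P_A$. Apply Lemma 2(a) conditionally, taking for $\mathcal U$ the unit vectors $u$ with $|P_Au|=\sin t$. Its width is at most $\sqrt n\cos t+(\dim\mathcal C)^{1/2}$. With probability tending to one,
$$\cos t\,\bigl(|(\mathbb I-P_A)\tilde{\mathbf X}a|-1\bigr)+\sin t\,|P_A\tilde{\mathbf X}a|\le\sqrt\gamma+Cn^{-1/2}\log p$$
for all $A$, all $a$, and all $t=j\pi/(2p)$ with $0\le j\le p$. Optimizing over this grid gives (5.3).

(b) Let $s=\lfloor\sqrt p\rfloor$, and let $m(a)$ be the Euclidean norm of the $s$ coordinates of $a$ that are largest in modulus. The unit vectors with $m\le m(a)\le m+1/p$ form a set of width at most
$$\sqrt{p(1-m^2)}+(m+1/p)\sqrt{2s\log(2p)} .$$
Use Lemma 2(a), a union bound over $m\in\{0,1/p,\dots,1\}$, and the inequality $\sqrt{1-m^2}\le1-m^2/2$. With probability tending to one, all unit vectors satisfy
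$$|Ea|\le1+\sqrt\gamma-\tfrac14\sqrt\gamma\,m(a)^2+C\sqrt\gamma\,p^{-1/2}\log p .$$
This bounds $m(a)^2$ by the right side of (5.4). Finally, $\|a\|_4^4\le m(a)^4+m(a)^2/s$, so that $\|a\|_4^2\le2m(a)^2+1/s$. ∎

**Lemma 4.** For every $C_1\ge0$ there is $C_2$ such that, with probability tending to one, every $\Sigma=\Psi+L\in\mathcal F_K$ with $g(\Sigma)\ge-C_1\gamma$ has the following properties.

(a) $C_2^{-1}\mathbb I\le\tilde\Sigma\le C_2\mathbb I$ and $|\tilde\Sigma-\mathbb I|\le C_2\sqrt\gamma$.

(b) $\|\Psi\|\le C_2$ and $V^\top LV\ge C_2^{-1}(\mathbb I+\Theta)$. In particular, $\operatorname{rank}L\ge k_0$.

(c) Apart from the $3K$ largest in modulus, the diagonal entries of $\mathbb I-\Psi$ have sum of squares at most $C_2\gamma$.

*Proof.* Suppose that a symmetric matrix $B$ is a diagonal matrix plus a matrix of rank at most $3K$. Remove the $3K$ entries of largest modulus from the diagonal matrix and call the result $\Delta$. The Eckart–Young theorem gives $|\Delta|\le|B|$. Moreover, $B-\Delta$ has rank at most $6K$ and norm at most $2|B|$. On the event (5.1), therefore,
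$$|\langle Z,B\rangle|\le C\sqrt\gamma\,|B| . \tag{5.5}$$

Assume first that $\Psi>0$. Put $M=\tilde\Sigma^{-1}-\mathbb I$ and $\Phi=\sum_i\varphi(1+\lambda_i(M))$, so that
$$-g(\Sigma)=\Phi+\langle Z,M\rangle .$$
We have $\varphi(1+x)\ge x^2/\{2(1+x_+)\}$, and $\varphi(1+x)/x\to1$ as $x\to\infty$. Hence there is a constant $R\ge2$ with
$$(1-\nu)\frac{x^2}{R+x}\le\Bigl(1-\frac\nu2\Bigr)\varphi(1+x),\qquad x>-1 .$$
Decompose
$$M=B+M^2(R\mathbb I+M)^{-1},\qquad B=R\mathbb I-R^2(R\mathbb I+M)^{-1}.$$
The matrix $\tilde\Sigma^{-1}-\Psi^{-1}$ has rank at most $K+2k_0\le3K$, so (5.5) applies to $B$. Also $|B|^2\le C\Phi$. The second summand of $M$ is positive semidefinite, and $Z\ge-(1-\nu)\mathbb I$. Consequently,
$$-g(\Sigma)\ge\tfrac\nu2\Phi-C\sqrt{\gamma\Phi}.$$
By continuity, this also holds for singular $\Psi$. Thus $\Phi\le C\gamma$, which gives (a).

For $b=Qe_j$, we have $\psi_j(1-\Pi_{jj})^2\le b^\top\Sigma b\le C$, so $\|\Psi\|\le C$. By (a), $V^\top\Sigma V\ge C^{-1}(\mathbb I+\Theta)$. Since $\theta\to\infty$, (b) follows.

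Finally, $Q(\mathbb I-\Psi)Q=QLQ-Q(\tilde\Sigma-\mathbb I)Q$. Hence $\mathbb I-\Psi$ is within $|\tilde\Sigma-\mathbb I|$ of a matrix of rank at most $3K$. The Eckart–Young theorem gives (c). ∎

**Lemma 5.** Let $\Sigma'$ satisfy the bounds in Lemma 4(a), and suppose that $\operatorname{rank}(\Sigma'-\Sigma_0)\le j$, where $j\ge1$ may be random. Let $\Delta'$ be diagonal, with $|\Delta'|\lesssim\sqrt\gamma$ and $\sqrt j\,\|\Delta'\|=o(\sqrt\gamma)$. Then
$$g(\Sigma'-\Delta')=g(\Sigma')+\tfrac12|G|^2-\tfrac12|G+\Delta'|^2+o(\gamma).$$

*Proof.* Put $U=\tilde\Delta'$ and $M_t=(\tilde\Sigma'-tU)^{-1}$ for $t\in[0,1]$. Then $\|U\|\le\|\Delta'\|$, the rank of $U-\Delta'$ is at most $2k_0$, and $|M_t-\mathbb I|\lesssim\sqrt\gamma$.

The derivative of $t\mapsto g(\Sigma'-t\Delta')$ at zero is $-\langle M_0(\tilde S-\tilde\Sigma')M_0,U\rangle$. The matrix $M_0(\tilde S-\tilde\Sigma')M_0-Z$ has rank at most $3j$ and norm $O(\sqrt\gamma)$. The derivative therefore equals
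$$-\langle Z,U\rangle+O(\sqrt{j\gamma}\,\|\Delta'\|)=-\langle G,\Delta'\rangle+o(\gamma).$$

The second derivative is $\operatorname{tr}(M_tUM_tU)-2\operatorname{tr}(M_tUM_tUM_t\tilde S)$. Replacing $M_t$ by $\mathbb I$ changes it by $O(\sqrt\gamma\,\|U\|\,|U|)=o(\gamma)$. Replacing $U$ by $\Delta'$ then changes it by $O(\|\Delta'\|^2)=o(\gamma)$. Since $\|G\|=o(1)$, the second derivative is $-|\Delta'|^2+o(\gamma)$, uniformly in $t$. Taylor's formula completes the proof. ∎

The next lemma is the global step.

**Lemma 6.** For $k_0\le k\le K$, we have $|\hat\Psi_k-D|=o(\sqrt\gamma)$.

*Proof.* Put $r=k-k_0$. We factor the likelihood into a marginal part on a subspace $\mathcal C=\mathcal C_A$ and a conditional part on $\mathcal C^\perp$.

The block indices $1,2,3$ will denote the column space of $V$, its orthogonal complement in $\mathcal C$, and $\mathcal C^\perp$. For a positive definite $\Sigma'$, set
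$$\Gamma=\tilde\Sigma'_{3\mathcal C}(\tilde\Sigma'_{\mathcal C\mathcal C})^{-1}=(\Gamma_1,\Gamma_2),\qquad\Omega=\tilde\Sigma'_{33}-\Gamma\tilde\Sigma'_{\mathcal C3}.$$
Then $g(\Sigma')=g_{\mathcal C}+g^c(\Gamma,\Omega)$. Here $g_{\mathcal C}$ is defined like $g$ from the $\mathcal C\mathcal C$ blocks, and
$$g^c(\Gamma,\Omega)=\sum_i\Bigl\{|\tilde{\mathbf X}a_i|^2-\log\omega_i-\frac{|\tilde{\mathbf X}a_i-\tilde{\mathbf X}\Gamma^\top a_i|^2}{\omega_i}\Bigr\}, \tag{5.6}$$
where $(a_i)$ is an orthonormal eigenbasis of $\Omega$ with eigenvalues $\omega_i$.

The two gradients of $g^c$ are $2\Omega^{-1}(\tilde S_{3\mathcal C}-\Gamma\tilde S_{\mathcal C\mathcal C})$ and $\Omega^{-1}(S_\Gamma-\Omega)\Omega^{-1}$, where $S_\Gamma$ is the second-moment matrix of the residuals. On the convex region where $\Omega\ge\mathbb I$ and $\|\Gamma\|+\|\Omega-\mathbb I\|\le C\sqrt\gamma$, their operator norms are $O(\sqrt\gamma)$. Hence:

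(P) Within this region, a change of $(\Gamma,\Omega)$ of bounded rank and norm $o(\sqrt\gamma)$ changes $g^c$ by $o(\gamma)$.

We also note that $n|P_\emptyset\tilde{\mathbf X}Q|^2$ has the law $\chi^2_{k_0(p-k_0)}$, so that $|P_\emptyset\tilde{\mathbf X}Q|^2=k_0\gamma+o(\gamma)$.

*Step 1: a lower bound.* Take $A=\emptyset$ and $B=\tilde S_{31}\tilde S_{11}^{-1}=O(\sqrt\gamma)$, viewed as a $p\times k_0$ matrix. The matrix $n(\tilde S_{33}-B\tilde S_{13})$ is a standard Wishart matrix of dimension $p-k_0$ with $n-k_0$ degrees of freedom. By Lemma 2(b), the leading eigenpairs $(x_i,a_i)$, $i\le r$, of $\tilde S_{33}-B\tilde S_{13}$ satisfy $x_i=\lambda_++o(\sqrt\gamma)$. Define
$$\Sigma'=\mathbb I+\Lambda'\Lambda'^\top+L',\qquad \Lambda'=V\Theta^{1/2}+B(\mathbb I+\Theta^{-1})^{1/2},\qquad L'=\sum_{i\le r}(x_i-1)a_ia_i^\top .$$
For this matrix, $\tilde\Sigma'_{11}=\mathbb I$, $\Gamma=B$ and $\Omega=\mathbb I+L'+B\Theta^{-1}B^\top$. By (P), the last summand may be dropped. Then (5.6) gives $g(\Sigma')=k_0\gamma+r\varphi(\lambda_+)+o(\gamma)$.

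Since $\Sigma'+G\in\mathcal F_k$, Lemma 5 with $\Delta'=-G$ yields
$$g(\hat\Sigma_k)\ge\tfrac12|G|^2+k_0\gamma+r\varphi(\lambda_+)-o(\gamma). \tag{5.7}$$

*Step 2: the exceptional coordinates.* Write $\hat\Sigma_k=\Psi+L$ and $\Delta=\mathbb I-\Psi$. Lemma 4 applies because $g(\hat\Sigma_k)\ge0$.

Let $d_1\ge d_2\ge\cdots$ be the moduli of the diagonal entries of $\Delta$. By Lemma 4(c) and the divergence of the harmonic series, some $j\in(3K,\log p]$ satisfies $jd_j^2\le C\gamma/\log\log p$. Let $A$ be the indices of the $j-1$ largest moduli. Write $\Delta=\Delta_A+\Delta'$, where $\Delta_A$ is the part supported on $A$, and set
$$\Psi'=\mathbb I-\Delta_A,\qquad\Sigma'=\Psi'+L=\hat\Sigma_k+\Delta' .$$
The rank of $\Sigma'-\Sigma_0$ is at most $2j$, and $|\Delta'|\lesssim\sqrt\gamma$. Lemma 5 gives
$$g(\hat\Sigma_k)=g_{\mathcal C}+g^c(\Gamma,\Omega)+\tfrac12|G|^2-\tfrac12|G+\Delta'|^2+o(\gamma), \tag{5.8}$$
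where $g_{\mathcal C}$, $\Gamma$ and $\Omega$ now refer to this $\Sigma'$ and this $A$. By Lemma 3(a),
$$g_{\mathcal C}\le-C^{-1}|\tilde\Sigma'_{\mathcal C\mathcal C}-\mathbb I|^2+o(\gamma). \tag{5.9}$$

*Step 3: elimination of the true factors.* The matrix $\Psi'\ge0$ acts as the identity on $\mathcal C^\perp$. Hence $\Omega\ge\mathbb I$, and $\Omega-\mathbb I$ and $\Gamma$ have rank at most $k$.

Put $L_{11}=V^\top LV$ and $L^*=L-LVL_{11}^{-1}V^\top L$. By Lemma 4(b), $L^*$ is well defined. It is positive semidefinite, has rank at most $r$, and satisfies $L^*V=0$. Let
$$J=Q-V(V^\top\Sigma'V)^{-1}V^\top\Sigma'Q,\qquad\Xi=J^\top\Sigma'J .$$
Thus $\Xi$ is the Schur complement of the $11$ block in $\Sigma'$, and also in $\tilde\Sigma'$. Since
$$(V^\top\Sigma'V)^{-1}V^\top\Sigma'Q=(\mathbb I+\Theta)^{-1/2}(\tilde\Sigma'_{11})^{-1}V^\top\tilde\Sigma'Q,$$
we have $J=Q+O(\sqrt{\gamma/\theta})$.

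The identity $V^\top\Sigma'J=0$ gives $V^\top LJ=-V^\top\Psi'J$. Therefore
$$\Xi=J^\top\Psi'J+J^\top\Psi'VL_{11}^{-1}V^\top\Psi'J+L^*,$$
and substituting for $J$ gives
$$\Xi=Q-Q\Delta_AQ+Q\Delta_AVL_{11}^{-1}V^\top\Delta_AQ+L^*+o(\sqrt\gamma). \tag{5.10}$$

Let $\Pi_3$ be the projection onto $\mathcal C^\perp$. Let $P$ be the projection onto the range of $\Pi_3L^*$, and let $r'\le r$ be its rank. Since $\Pi_3\Delta_A=0$, (5.10) shows that $(\Pi_3-P)(\Xi-Q)=o(\sqrt\gamma)$.

By the quotient formula for Schur complements,
$$\Gamma_2=\Xi_{32}\Xi_{22}^{-1},\qquad \Omega=\Xi_{33}-\Gamma_2\Xi_{23}.$$
It follows that the matrices
$$\Gamma^\circ=(\Gamma_1,P\Gamma_2),\qquad\Omega^\circ=\mathbb I+P(\Omega-\mathbb I)P$$
differ from $\Gamma$ and $\Omega$ by $o(\sqrt\gamma)$. By (P), $g^c(\Gamma,\Omega)=g^c(\Gamma^\circ,\Omega^\circ)+o(\gamma)$.

*Step 4: the matching upper bound.* Apply (5.6) to $(\Gamma^\circ,\Omega^\circ)$, with $a_1,\dots,a_{r'}$ spanning the range of $P$.

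For $i>r'$, we have $\omega_i=1$, and $\Gamma^{\circ\top}a_i$ lies in the column space of $V$. These summands add up to
$$\sum_{i>r'}\bigl\{|P_\emptyset\tilde{\mathbf X}a_i|^2-|P_\emptyset\tilde{\mathbf X}a_i-\tilde{\mathbf X}\Gamma^{\circ\top}a_i|^2\bigr\}\le k_0\gamma+o(\gamma). \tag{5.11}$$

For $i\le r'$, put
$$x_i=|(\mathbb I-P_A)\tilde{\mathbf X}a_i|^2,\qquad u_i=(\sqrt{x_i}-1)_+,\qquad v_i=|P_A\tilde{\mathbf X}a_i|^2 .$$
The $i$th summand equals
$$v_i+\Bigl(x_i-\frac{x_i}{\omega_i}-\log\omega_i\Bigr)-\frac{|P_A\tilde{\mathbf X}a_i-\tilde{\mathbf X}\Gamma^{\circ\top}a_i|^2}{\omega_i}.$$
The middle term is $\varphi(x_i)-\varphi(x_i/\omega_i)$. It is non-positive if $x_i\le1$, because $\omega_i\ge1$. In all cases it is at most $\varphi((1+u_i)^2)=u_i^2+2\varphi(1+u_i)$. By (5.3), $u_i^2+v_i\le\gamma+o(\gamma)$. Hence the summand is at most
$$\gamma+2\varphi(1+u_i)+o(\gamma)\le\gamma+2\varphi(1+\sqrt\gamma)+o(\gamma)=\varphi(\lambda_+)+o(\gamma). \tag{5.12}$$

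*Step 5: consequences of equality.* Compare (5.7) with (5.8), (5.9), (5.11) and (5.12). Since $\varphi(\lambda_+)\ge\gamma$, we have $r'=r$ with probability tending to one. Moreover, every inequality in Step 4 is an equality up to $o(\gamma)$, and
$$G+\Delta'=o(\sqrt\gamma),\qquad\tilde\Sigma'_{\mathcal C\mathcal C}=\mathbb I+o(\sqrt\gamma). \tag{5.13}$$
Equality in (5.12) forces $u_i=\sqrt\gamma+o(\sqrt\gamma)$, and hence $v_i=o(\gamma)$. The other equalities then give
$$\omega_i=\lambda_++o(\sqrt\gamma),\qquad\Gamma^{\circ\top}a_i=o(\sqrt\gamma)\qquad(i\le r). \tag{5.14}$$

It remains to bound $\Delta_A$. By (5.13) and (5.14), $\Xi_{22}-\mathbb I$ and $\Xi_{32}$ are $o(\sqrt\gamma)$. Then (5.10) shows that $L^*_{32}=o(\sqrt\gamma)$ and $L^*_{33}=\Omega^\circ-\mathbb I+o(\sqrt\gamma)$. In particular, $L_{33}^*$ has $r$ eigenvalues larger than $\sqrt\gamma$. Since $L^*\ge0$ has rank at most $r$,
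$$L^*_{22}=L^*_{23}(L^*_{33})^+L^*_{32}=o(\sqrt\gamma),$$
where ${}^+$ denotes the Moore–Penrose inverse. The $22$ block of (5.10) now gives
$$|Q\Delta_AQ|\le C|\Delta_A|/\theta+o(\sqrt\gamma).$$
By (5.2), $\Delta_A=o(\sqrt\gamma)$. Thus $\Psi=\mathbb I+G+o(\sqrt\gamma)$.

Finally, $QZQ=Q(W-\mathbb I)Q$, so (5.2) gives $\mathbb I+G=D+o(\sqrt\gamma)$. ∎

We now refine this estimate to the scale of the eigenvalue fluctuations.

**Lemma 7.** Let $\Psi$ be any random diagonal matrix with $\varepsilon:=|\Psi-D|/\sqrt\gamma=o(1)$. For fixed $i\ge1$,
$$\lambda_i(W)-O\Bigl(\sqrt\gamma\Bigl\{\frac\varepsilon{p^{1/2}}+\frac{\varepsilon^2}{p^{1/4}}+\frac{\log p}p\Bigr\}\Bigr)\le\lambda_{k_0+i}(S,\Psi)\le\lambda_i(W,\Psi).$$

*Proof.* The upper bound follows from $QSQ=QWQ$ and the min–max principle.

For the lower bound, let $\mathcal O$ be the span of the leading eigenvectors $o_1,\dots,o_i$ of $W$. They form a uniformly distributed frame, independent of $F$. Uniformly over unit vectors $a\in\mathcal O$,
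$$|\Pi a|+\|a\|_4^2\lesssim p^{-1/2},\qquad|F^\top EQa|\lesssim n^{-1/2},\qquad|a^\top(D-\mathbb I)a|\lesssim\sqrt\gamma/p. \tag{5.15}$$
The first two bounds follow from second and fourth moments.

To prove the third, fix $l,m\le i$, and let $B$ be the diagonal matrix with entries $o_l^{(j)}o_m^{(j)}$. Then $|B|\lesssim p^{-1/2}$, the trace norm of $B$ is at most one, and $o_l^\top(D-\mathbb I)o_m=\langle B,W-\mathbb I\rangle$. Split $W-\mathbb I$ into three parts.

- Its part on $\mathcal O$ contributes at most $C\sqrt\gamma\,|B|\max_{j\le i}\|o_j\|_4^2\lesssim\sqrt\gamma/p$.
- Its scalar part on $\mathcal O^\perp$ has coefficient $O(\sqrt\gamma/p)$, because $\operatorname{tr}(W-\mathbb I)=O(\sqrt\gamma)$.
- Its traceless part $W'$ on $\mathcal O^\perp$ is orthogonally invariant, given the eigenvalues and $o_1,\dots,o_i$. The traceless symmetric matrices form an irreducible representation of dimension of order $p^2$. Hence the conditional second moment of $\langle B,W'\rangle$ is at most $C|B|^2|W'|^2/p^2\lesssim\gamma/p^2$.

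This proves (5.15).

Put $\eta=\|\Psi-\mathbb I\|\lesssim\sqrt\gamma\,(\varepsilon+\sqrt{\log p/p})$. For $0\le t\le\sqrt\gamma$, let $\lambda=\lambda_i(W)-t$ and $M=S-\lambda\Psi$. Take a unit vector $a\in\mathcal O$ and set $b=Qa$. The matrix $W-\lambda\mathbb I$ preserves $\mathcal O$ and has operator norm $O(\sqrt\gamma)$. By (5.15),
$$b^\top Mb=b^\top(W-\lambda\mathbb I)b-\lambda b^\top(\Psi-\mathbb I)b\ge t-O\bigl(\sqrt\gamma/p+(\sqrt\gamma\,\varepsilon+\eta)p^{-1/2}\bigr).$$
Next,
$$V^\top Mb=\Theta^{1/2}F^\top Eb+V^\top(W-\lambda\mathbb I)b-\lambda V^\top(\Psi-\mathbb I)b,$$
so that $|\Theta^{-1/2}V^\top Mb|\lesssim n^{-1/2}+\theta^{-1/2}\eta$. Also $V^\top MV\ge\Theta/2$ with probability tending to one. Hence, for all $y$,
$$(b+Vy)^\top M(b+Vy)\ge b^\top Mb-2|\Theta^{-1/2}V^\top Mb|^2 .$$
The bounds are uniform in $t$. Thus $M\ge0$ on the $(k_0+i)$-dimensional space spanned by $V$ and $Q\mathcal O$, for some $t$ of the asserted order. The min–max principle gives the lower bound. ∎

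**Lemma 8.** For $k_0\le k\le K$ and fixed $i\ge1$,
$$\lambda_{k_0+i}(S,\hat\Psi_k)=\lambda_i(W)+O(\sqrt\gamma\,p^{-3/4}\log p).$$

*Proof.* Write $\Psi=\hat\Psi_k$ and $\varepsilon=|\Psi-D|/\sqrt\gamma$. By Lemma 6, $\varepsilon=o(1)$, and $\Psi>0$ with probability tending to one.

*Step 1: nearly extremal vectors are spread out.* Suppose that a unit vector $b$ satisfies $b^\top Wb\ge(\lambda_+-\sqrt\gamma\,t)\,b^\top\Psi b$ for some $t\in[0,1]$. We have
$$|b^\top\Psi b-1|\le\|D-\mathbb I\|+\sqrt\gamma\,\varepsilon\|b\|_4^2 .$$
Insert this into (5.4), and absorb the term $\varepsilon\|b\|_4^2$ into the left side. This gives
$$\|b\|_4^2\lesssim t+p^{-1/2}\log p. \tag{5.16}$$
The same implication holds with $D$ in place of $\Psi$.

*Step 2: the superfluous loadings.* Let $(\lambda_j,a_j)$ be the eigenpairs of $\Psi^{-1/2}S\Psi^{-1/2}$, chosen to represent $\hat L_k$ as in Lemma 2(c). Fix $k_0<j\le k$. By Lemmas 2(b) and 7, $\lambda_j\ge\lambda_+-O(\sqrt\gamma\,p^{-1/4})$.

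Write $\Psi^{-1/2}a_j=b+Vy$ with $b=Qb$, and put $M=S-\lambda_j\Psi$. From $M(b+Vy)=0$ we get
$$b^\top(W-\lambda_j\Psi)b=y^\top V^\top MVy\ge0,\qquad y=-(V^\top MV)^{-1}V^\top Mb=O(\theta^{-1/2}).$$
Thus $|b|=1+o(1)$, and (5.16) applies to $b/|b|$. By [B1], $\|Vy\|_4^2\le\|Vy\|_\infty|y|\lesssim p^{-1/4}$. Therefore
$$\|a_j\|_4^2\lesssim p^{-1/4}\qquad(k_0<j\le k). \tag{5.17}$$

*Step 3: a rate for the unique variances.* Put
$$L^0=\sum_{j\le k_0}(\lambda_j-1)\Psi^{1/2}a_ja_j^\top\Psi^{1/2},\qquad R=S-\Psi-L^0 .$$
For $j>k_0$, we have $|\lambda_j-1|\lesssim\sqrt\gamma$ uniformly. The upper bound comes from Lemma 7, and the lower bound from $S\ge\lambda_p(\tilde S)\mathbb I$. Hence $\|R\|\lesssim\sqrt\gamma$.

The likelihood equation in Lemma 2(c) says that $\operatorname{Diag}R=\operatorname{Diag}(\hat L_k-L^0)$. By (5.17), $|\operatorname{Diag}R|\lesssim\sqrt\gamma\,p^{-1/4}$.

The matrix $L^0$ has rank $k_0$, and $V^\top L^0V\ge(\mathbb I+\Theta)/2$ with probability tending to one. Thus $QL^0Q=UU^\top$, where
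$$U=QL^0V(V^\top L^0V)^{-1/2},\qquad QL^0V=QZV(\mathbb I+\Theta)^{1/2}+O(\sqrt\gamma).$$
Each column of $QZV$ has norm $O(\sqrt\gamma)$ and a uniformly distributed direction in the range of $Q$. Its squared $\ell^4$ norm is therefore $O(\gamma p^{-1/2})$. It follows that
$$|\operatorname{Diag}(UU^\top)|\lesssim\gamma p^{-1/2}+\gamma/\theta\lesssim\sqrt\gamma\,p^{-1/4}.$$
Take diagonal parts in $QRQ=Q(W-\Psi)Q-UU^\top$ and use (5.2). This yields $\varepsilon\lesssim p^{-1/4}$.

*Step 4: comparison of eigenvalues.* Put $\tau=\sqrt\gamma\,p^{-3/4}\log p$. Lemma 7 now gives
$$\lambda_i(W)-O(\tau)\le\lambda_{k_0+i}(S,\Psi)\le\lambda_i(W,\Psi). \tag{5.18}$$

Let $b$ be any unit vector in the span of the first $i$ generalized eigenvectors of $(W,\Psi)$. By (5.18) and Lemma 2(b), (5.16) applies with $t=O(p^{-2/3})$. Hence $|b^\top(\Psi-D)b|\le\sqrt\gamma\,\varepsilon\|b\|_4^2\lesssim\tau$. The min–max principle gives
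$$\lambda_i(W,\Psi)\le\lambda_i(W,D)+O(\tau). \tag{5.19}$$

Let $v_1,\dots,v_i$ be the leading eigenvectors of the correlation matrix $D^{-1/2}WD^{-1/2}$. By (5.18), (5.19) and (5.16) for $D$, they satisfy $\|v_l\|_4^2\lesssim p^{-1/2}\log p$. The lengths and directions of the columns of $E$ are independent, so $D$ is independent of these vectors. Conditionally on them, $v_l^\top(D-\mathbb I)v_m$ is centered, with variance at most $2n^{-1}\|v_l\|_4^2\|v_m\|_4^2$. Together with $\|D-\mathbb I\|^2\lesssim n^{-1}\log p$, this shows that
$$v^\top D^{-1}v=1+O(\sqrt\gamma\,p^{-1}\log p)$$
uniformly over unit vectors $v$ in their span. Using the test vectors $D^{-1/2}v$ for $W$, we obtain $\lambda_i(W,D)\le\lambda_i(W)+O(\tau)$. With (5.18) and (5.19), this proves the lemma. ∎

When $p/n$ has a positive limit, the Tracy–Widom law for sample correlation matrices is due to Bao et al. [4] and Pillai and Yin [20]. The direct comparison in Step 4 also covers $p/n\to0$.

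**Proof of Theorem 1.** Part (a) follows from Lemma 6 and (5.1).

For (b), let $k=k_0+i$. Evaluate the profile likelihoods of Models $k-1$ and $k$ at both $\hat\Psi_{k-1}$ and $\hat\Psi_k$. By Lemma 2(c),
$$n\varphi\bigl(\lambda_k(S,\hat\Psi_{k-1})\vee1\bigr)\le\mathbf T_{k,n}\le n\varphi\bigl(\lambda_k(S,\hat\Psi_k)\vee1\bigr).$$
Since $\varphi'=O(\sqrt\gamma)$ on the relevant interval, Lemma 8 gives
$$\mathbf T_{k_0+i,n}=n\varphi(\lambda_i(W))+O(p^{1/4}\log p).$$
The remainder is $o(\sigma_n)$. Moreover,
$$n\varphi(\lambda_+)=\mu_n,\qquad n\varphi'(\lambda_+)\sqrt\gamma\,(1+\sqrt\gamma)^{4/3}p^{-2/3}=\sigma_n .$$
Lemma 2(b) and Taylor's formula prove (b).

For (c), Lemma 4(b) shows that $\mathbf P\{g(\hat\Sigma_{k_0-1})\ge-C_1\gamma\}\to0$ for every $C_1$. On the other hand, $g(\hat\Sigma_{k_0})\ge0$. ∎

**Proof of Theorem 2.** The models are nested and the penalties are $O(p)$. Hence $\mathbf P(\hat k_n<k_0)\to0$ by Theorem 1(c).

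We have $q_k-q_{k-1}=p-k+1$ and
$$2p-\mu_n=2n\int_0^{\sqrt\gamma}\frac{u^2}{1+u}\,du .$$
The right side lies between $\frac23n\gamma^{3/2}/(1+\sqrt\gamma)$ and $\frac23n\gamma^{3/2}$. If $a<\infty$, then $\gamma\to0$ and $\sigma_n\sim2p^{1/3}$. In all cases, therefore, $(2p-\mu_n)/\sigma_n\to a$.

For finite $a$, Theorem 1(b) gives, jointly in $j=0,\dots,K-k_0$,
$$\frac{\mathbf{QAIC}_n(k_0+j)-\mathbf{QAIC}_n(k_0)}{\sigma_n}\overset{d}{\longrightarrow}\sum_{i\le j}(a-\zeta_i).$$
The $\zeta_i$ decrease and almost surely differ from $a$. Hence the limit has the unique minimizer $\#\{i\le K-k_0:\zeta_i>a\}$. If $a=\infty$, the left side tends to infinity in probability for every $j\ge1$. This proves the first assertion.

Since $F_1(a)<1$ for finite $a$, the equivalence follows by passing to subsequences. ∎

**Proof of Proposition 1.** We use the notation in the proof of Lemma 6. As $\gamma\to0$, we have $\varphi(\lambda_+)=2\gamma+o(\gamma)$. The matching bounds in that proof give
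$$g(\hat\Sigma_k)=(1+k_0+2r)\gamma+o(\gamma).$$
By equality in (5.11) and by (5.14), $|\Gamma|^2=k_0\gamma+o(\gamma)$ and $|\Omega-\mathbb I|^2=4r\gamma+o(\gamma)$. With (5.13), this yields
$$|\tilde\Sigma'-\mathbb I|^2=(2k_0+4r)\gamma+o(\gamma),\qquad|\tilde\Delta'|^2=2\gamma+o(\gamma).$$
Moreover, $|\langle\tilde\Sigma'-\mathbb I,\tilde\Delta'\rangle|\lesssim\sqrt{j\gamma}\,\|\Delta'\|=o(\gamma)$. Therefore
$$\mathrm{KL}(\Sigma_0,\hat\Sigma_k)=\tfrac14|\tilde\Sigma'-\tilde\Delta'-\mathbb I|^2(1+o(1))=\tfrac12(1+k_0+2r)\gamma+o(\gamma).$$
The quantity in the proposition is $\frac n2g(\hat\Sigma_k)+n\mathrm{KL}(\Sigma_0,\hat\Sigma_k)$. It equals $(1+k_0+2r)p+o(p)=q_k+rp+o(p)$. ∎

## 6. Appendix

### 6.1. Proof of Lemma 1

Write $h=h_n$, and let $X^c$ be $X-X_0$ with its jumps removed. Then
$$\Sigma_0^{-1/2}X^c_t=B_t+\int_0^t\beta_s\,ds,$$
where $B$ is a standard Wiener process for the filtration $\mathcal G_t$ generated by $(w_s)_{s\le t}$ and the entire Poisson measures.

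By [A1], [A2] and the usual Gronwall argument, $\mathbf E|Y_t^{(l)}|^m\le C_m$ and $\mathbf E|Y^{(l)}_t-Y^{(l)}_s|^2\le C|t-s|$ on $[0,T]$. The matrices $\Sigma_0^{-1/2}\Lambda_0$ and $\Sigma_0^{-1/2}\Psi_0^{1/2}$ are contractions. Hence
$$\mathbf E|\beta_t|^4\le Cp^2,\qquad\mathbf E|\beta_t-\beta_s|^2\le Cp|t-s|. \tag{6.1}$$

*Removal of the jumps.* Let $\mathcal J$ be the set of sampling intervals that contain no atom of any $\mathfrak p_l$, and put $N_n^\circ=\#\mathcal J$.

By [A3], each coordinate of $\Delta_i^nX^c$ has $m$th absolute moment at most $C_mh^{m/2}$. Taking $m$ large, we see that $\max_i\|\Delta_i^nX^c\|_\infty\le D_0h^\rho$ with probability tending to one. This proves the lemma in the second case of [B2].

Consider the first case. The expected number of atoms is $O(p)$, so $N_n^\circ/n\overset{p}{\to}1$. The probability that some interval contains two atoms is $O(p^2h)\to0$. For any constant $C'$, the probability of an atom with $|z|\le C'h^\rho$ is $O(ph^\rho)\to0$. If $C'$ is large, [A2] and [A3] show that every other atom moves some coordinate of $X$ by more than $2D_0h^\rho$. Hence the set of retained intervals equals $\mathcal J$ with probability tending to one.

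*Removal of the drift.* Write
$$x_i=h^{-1/2}\Sigma_0^{-1/2}\Delta_i^nX^c=z_i+m_i+r_i,\qquad z_i=h^{-1/2}\Delta_i^nB,\qquad m_i=\sqrt h\,\beta_{(i-1)h}.$$
Let $\mathbf E_i$ denote expectation given $\mathcal G_{(i-1)h}$, and put
$$v_i=\mathbf E_i\int_{(i-1)h}^{ih}|\beta_t-\beta_{(i-1)h}|^2dt .$$
Then $\mathbf E_i|r_i|^2\le v_i$.

We use Föllmer's inequality (see [16]): for progressively measurable $u$, the law of $B+\int u\,dt$ has relative entropy at most $\frac12\mathbf E\int|u|^2dt$ with respect to Wiener measure. Applied conditionally, it shows that the conditional law of $x_i$ has relative entropy at most $v_i/2$ with respect to $N_p(m_i,\mathbb I)$.

Multiply $x_i$ by an independent random sign $\epsilon_i$. This leaves $x_ix_i^\top$ unchanged. The symmetrization of $N_p(m_i,\mathbb I)$ has density $e^{-|m_i|^2/2}\cosh(m_i^\top x)$ with respect to $N_p(0,\mathbb I)$. Symmetrization does not increase relative entropy, and $\log\cosh y\le y^2/2$. Hence the conditional law of $\epsilon_ix_i$ has relative entropy with respect to $N_p(0,\mathbb I)$ at most
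$$\tfrac12v_i+\tfrac12\bigl\{\mathbf E_i(m_i^\top x_i)^2-|m_i|^2\bigr\}\le\tfrac12v_i+|m_i|^2\sqrt{v_i}+\tfrac12|m_i|^2\,\mathbf E_i|m_i+r_i|^2 .$$
By (6.1), the expectation of the right side is $O(p^2h^2)$.

The set $\mathcal J$ is $\mathcal G_0$-measurable. By the chain rule and convexity of relative entropy, the law of $(\mathcal J,\epsilon_1x_1,\dots,\epsilon_nx_n)$ has relative entropy $O(p^2h)\to0$ with respect to $\mathcal L(\mathcal J)\otimes N_p(0,\mathbb I)^{\otimes n}$. Pinsker's inequality completes the proof. ∎

## References

[1] Akaike, H. (1987). Factor analysis and AIC. *Psychometrika* 52, 317–332.

[2] Bai, J. and Li, K. (2012). Statistical analysis of factor models of high dimension. *Ann. Statist.* 40, 436–465.

[3] Bai, Z., Choi, K. P. and Fujikoshi, Y. (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Ann. Statist.* 46, 1050–1076.

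[4] Bao, Z., Pan, G. and Zhou, W. (2012). Tracy–Widom law for the extreme eigenvalues of sample correlation matrices. *Electron. J. Probab.* 17.

[5] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

[6] Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* 37, 979–1012.

[7] Drton, M., McCormack, A. and Windisch, D. (2026). Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513.

[8] El Karoui, N. (2003). On the largest eigenvalue of Wishart matrices with identity covariance when $n$, $p$ and $p/n$ tend to infinity. arXiv:math/0309355.

[9] Hayashi, K., Bentler, P. M. and Yuan, K.-H. (2007). On the likelihood ratio test for the number of factors in exploratory factor analysis. *Struct. Equ. Model.* 14, 505–526.

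[10] He, Y., Wang, Z. and Xu, G. (2021). A note on the likelihood ratio test in high-dimensional exploratory factor analysis. *Psychometrika* 86, 442–463.

[11] Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29, 295–327.

[12] Jöreskog, K. G. (1967). Some contributions to maximum likelihood factor analysis. *Psychometrika* 32, 443–482.

[13] Kusano, S. and Uchida, M. (2025). Statistical inference in SEM for diffusion processes with jumps based on high-frequency data. arXiv:2505.12712.

[14] Kusano, S. and Uchida, M. (2025). Akaike-type information criterion of SEM for jump-diffusion processes based on high-frequency data. arXiv:2511.14333.

[15] Kusano, S. and Uchida, M. (2026). QBIC of SEM for jump-diffusion processes based on high-frequency data. arXiv:2604.12093.

[16] Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* 49, 885–899.

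[17] Nadler, B. (2010). Nonparametric detection of signals by information theoretic criteria: performance analysis and an improved estimator. *IEEE Trans. Signal Process.* 58, 2746–2756.

[18] Nguyen, H. D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

[19] Onatski, A. (2009). Testing hypotheses about the number of factors in large factor models. *Econometrica* 77, 1447–1479.

[20] Pillai, N. S. and Yin, J. (2012). Edge universality of correlation matrices. *Ann. Statist.* 40, 1737–1763.

[21] Soshnikov, A. (2002). A note on universality of the distribution of the largest eigenvalues in certain sample covariance matrices. *J. Stat. Phys.* 108, 1033–1056.
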